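\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator*{\avg}{avg}

\title{How many committees does it take to control a random group?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group control by partitioning, a chair splits a society into committees, each committee decides which of its own members are qualified, and the survivors vote again. We ask how many committees the chair needs in order to dictate who survives. For the majority consent rule and a uniformly random profile on $n$ individuals, the answer is four, with probability tending to one. Each of the $2^n$ subsets of the society is exactly the set of survivors of some partition into four committees of nearly equal size, and three committees of arbitrary sizes do not suffice. In the same model, there is a constant $\alpha>0$ such that four committees can make any set of at most $\alpha n$ individuals the exact final outcome. Two committees produce only an exponentially small fraction of all sets of survivors, but they can still make all members of any set of size at most $\alpha n$ socially qualified. The positive results are existence theorems and do not give efficient algorithms.
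\end{abstract}

\section{Introduction}

A large society often leaves the first screening of its members to committees, and whoever forms the committees may influence the result. A natural setting in which to measure this influence is \emph{group identification}~\cite{KR}. Every individual reports whom she regards as qualified, and a social rule turns the reports into a set of socially qualified individuals. Yang and Dimitrov~\cite{YD} introduced \emph{group control by partitioning of individuals} (GCPI). A chair divides the society into two parts, the rule is applied within each part, and it is then applied to the survivors. They proved that GCPI is NP-hard for each consent rule $f^{(s,t)}$ of Samet and Schmeidler~\cite{SS} with fixed quotas $s\ge1$ and $t\ge2$. They also proposed studying quotas proportional to the number of individuals.

In this paper we ask how much a partition can achieve. Since the voters are also the candidates, a partition of $n$ individuals into two parts is described by $n$ bits, and so is the set of survivors. It is therefore conceivable that a few committees give the chair complete control. \emph{Can a bounded number of committees produce every set of survivors, and if so, how many are needed?}

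We study this question for the majority consent rule, whose quotas are half the size of the body that votes. No partition helps a person whom everybody disqualifies, so we consider almost all profiles, that is, a uniformly random one. We show that four committees are necessary and sufficient. In particular, four committees yield the same final outcomes as the right to delete arbitrarily many individuals. We also obtain a positive result for GCPI with its original two parts: in almost every profile, every set of at most $\alpha n$ individuals can be made socially qualified. Table~\ref{tab} summarizes our findings.

\begin{table}[ht]
\caption{What the chair can achieve under the majority consent rule, with probability $1-o(1)$ over a uniformly random profile. Here $f(N)$ is the outcome without control and $\alpha>0$ is a small absolute constant. Committees may be empty, so a ``yes'' carries over to the right. Numbers in parentheses refer to theorems.}
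\label{tab}
\begin{center}
\begin{tabular}{llll}\toprule
& \multicolumn{3}{l}{number of committees}\\ \cmidrule{2-4}
& 2 & 3 & 4\\ \midrule
every set is a set of survivors & no & no (\ref{thm:three}) & yes (\ref{thm:four})\\
a set fixed in advance is a set of survivors & no (\ref{thm:twono}) & ? & yes\\
every set within distance $\alpha n$ of $f(N)$ is a set of survivors & yes (\ref{thm:ball}) & yes & yes\\ \midrule
every set of size $\le\alpha n$ is a final outcome & ? & ? & yes (\ref{thm:exact})\\
every set of size $\le\alpha n$ is contained in a final outcome & yes (\ref{thm:gcpi}) & yes & yes\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

The earlier work on control in group identification that we know of concerns immunity and worst-case complexity. It covers destructive and exact goals, bribery, parameterized complexity, and restricted domains~\cite{BBKL,ERY,Junker,YD2}. For elections, Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{EHH} considered the complexity of partitioning voters into more than two parts. Mossel, Procaccia, and R\'acz~\cite{MPR} described how the power of a coalition in a random election grows with its size. Our main theorem resembles McKelvey's theorem that an agenda setter can typically reach any outcome~\cite{McK}. Here, however, exponentially many outcomes are reached in a single round of voting.

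The closest mathematical results concern friendly partitions. Ferber, Kwan, Narayanan, Sah, and Sawhney~\cite{FKNSS} proved that almost every graph has a bisection in which all but $o(n)$ vertices have more neighbours in their own part than in the other. Minzer, Sah, and Sawhney~\cite{MSS} removed the exceptional vertices and found the optimal margin, subject to a numerically checked hypothesis. Anastos, Cooley, Kang, and Kwan~\cite{ACKK} studied majority colourings of random digraphs. These works impose one fixed requirement on the vertices. We need a partition for each of $2^n$ lists of requirements, including lists chosen after the profile has been seen.

Our proof borrows several ideas. We use a weighted second moment~\cite{AP} with an optimization over overlap matrices~\cite{AN}, followed by concentration as in~\cite{Frieze}. To afford a union bound over all targets, we use Subag's observation that many nearly orthogonal solutions improve concentration~\cite{Subag}. The remaining errors are corrected with a reserve of individuals, in the spirit of the absorbing method and of algorithms for the binary perceptron~\cite{KimRoche,LSZ}.

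Section~\ref{sec:notation} introduces the model and the tools we cite. Section~\ref{sec:limits} shows what two or three committees cannot do. Section~\ref{sec:almost} constructs partitions that are almost right and provides a way to correct them. Sections~\ref{sec:four} and~\ref{sec:two} apply this to four and to two committees, and Section~\ref{sec:conclusion} lists open questions. One analytic inequality is proved in the Appendix.

\section{Basic notation and definitions}\label{sec:notation}

Logarithms are natural, $|x|$ is the Euclidean norm of a vector, and $x^+=\max\{x,0\}$. We write $\one_T$ for the indicator vector of $T$ and $\avg$ for an arithmetic mean. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. We always assume that $n$ is large.

\subsection{Social rules}

Let $N=\{1,\dots,n\}$. A \emph{profile} is a map $\varphi:N\times N\to\{0,1\}$, where $\varphi(j,i)=1$ means that $j$ qualifies $i$. Throughout, $\varphi$ is uniformly random. Thus the matrix $A$ with entries $A_{ij}=2\varphi(j,i)-1$ consists of independent uniform signs, and row $i$ lists the opinions about $i$. The \emph{score} of $i\in N$ in $T\subseteq N$ is $\score_i(T)=(A\one_T)_i$.

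Applied to $T$, the consent rule $f^{(s,t)}$ follows a member's positive opinion of herself exactly when at least $s$ members of $T$ hold it. It follows her negative opinion of herself exactly when at least $t$ members hold it. The \emph{majority consent rule} takes $s=t=\lceil|T|/2\rceil$, and we write $f(T)$ for its result, with $f(\emptyset)=\emptyset$. So $i\in T$ belongs to $f(T)$ if $\score_i(T)>0$, does not if $\score_i(T)<0$, and breaks a tie herself. We call this decision her \emph{verdict} in $T$. Scores and verdicts in $N$ are called \emph{plenary}.

\subsection{Group control}

A partition of $N$ into $q$ possibly empty \emph{committees} $U_1,\dots,U_q$ has the \emph{set of survivors}
\[
V=f(U_1)\cup\dots\cup f(U_q)
\]
and the \emph{final outcome} $f(V)$. Given $S\subseteq N$, GCPI asks for a partition with $q=2$ and $S\subseteq f(V)$. A partition has \emph{margin} $\mu$ if everybody's score in her own committee has absolute value at least $\mu$. It is \emph{balanced} if all committees have size $n/q$, and \emph{nearly balanced} if all sizes are within $3$ of $n/q$.

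\subsection{Some known results}

Let $\psi$ be the standard Gaussian density and $\Psi(h)=\int_h^\infty\psi$. Means and norms $\|\cdot\|_2$ of functions refer to the standard Gaussian measure. Besides the central limit theorem and the usual moment and tail inequalities, we use the following facts.

\begin{description}
\item[(F1)] Whp the operator norm of $A$ is at most $3\sqrt n$~\cite{YBK}.

\item[(F2)] Let $F$ be a function on a cube $\{\pm1\}^m$, and let $x^{(j)}$ be $x$ with coordinate $j$ flipped. Suppose that $\sum_j(F(x)-F(x^{(j)}))^2\le v$ for all $x$. For uniform $x$, each of the events $F>\E F+t$ and $F<\E F-t$ has probability at most $e^{-t^2/v}$~\cite[Theorem 5.3]{BLM}.

\item[(F3)] Let $M$ be an $n\times m$ matrix with entries in $\{0,\pm1\}$, where $m\le n$. For each $x\in[0,1]^m$ there is $x'\in\{0,1\}^m$ with $\|M(x-x')\|_\infty=O(\sqrt{m\log(2n/m)})$. This combines~\cite{Spencer} and~\cite{LSV}.

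\item[(F4)] Let $G,G'$ be jointly Gaussian standard vectors with $\E\,GG'^{\top}=C$, and let $w,w'$ have mean $1$. The Hermite expansion~\cite[Chapter 11]{OD} gives
\[
\E\,w(G)w'(G')=1+\E[Gw(G)]^\top C\,\E[G'w'(G')]+O(\|C\|^2\|w\|_2\|w'\|_2).
\]
In dimension one, with correlation $\rho$, we have $\E\,w(G)w(G')=\sum_{k\ge0}\hat w_k^2\rho^k$, where the $\hat w_k$ are the orthonormal Hermite coefficients of $w$.

\item[(F5)] For standard Gaussians with correlation $\rho$, the derivative of $\Pr(G\ge h,\,G'\ge h)$ with respect to $\rho$ is $e^{-h^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$~\cite{Plackett}. In particular, their signs differ with probability $\arccos(\rho)/\pi$.
\end{description}

\section{Limits of two and three committees}\label{sec:limits}

A large committee tends to agree with the whole society. Let $p_n(m)$ be the probability that a member of a fixed committee of size $m$ receives a verdict different from her plenary one. Uniformly in $1\le m\le n$,
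\begin{equation}\label{eq:flip}
p_n(m)=p(m/n)+o(1),\qquad\text{where } p(x)=\frac{\arccos\sqrt x}{\pi}.
\end{equation}
It suffices to check this along sequences with $m/n\to x$. For $x>0$, it follows from the central limit theorem and (F5), since the two scores have limiting correlation $\sqrt x$. For $x=0$, the plenary verdict is whp given by the sign of the score outside the committee. This sign is independent of the committee's verdict, so $p_n(m)\to1/2$.

Our first result says that three committees cannot reverse all plenary verdicts.

\begin{theorem}\label{thm:three}
There is $c>0$ such that whp every partition into three committees gives at least $cn$ individuals their plenary verdict. In particular, whp no such partition has $N\setminus f(N)$ as its set of survivors.
\end{theorem}

\begin{proof}
Let $x_1,x_2,x_3\ge0$ have sum $1$, and put $\theta_a=\arccos\sqrt{x_a}\in[0,\pi/2]$. Then
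\[
\cos\theta_3=\sqrt{\sin^2\theta_1\sin^2\theta_2-\cos^2\theta_1\cos^2\theta_2}
\ge\sin\theta_1\sin\theta_2-\cos\theta_1\cos\theta_2=\cos(\pi-\theta_1-\theta_2).
\]
Hence $\sum_ap(x_a)\le1$. The largest $x_a$ is at least $1/3$ and has $p(x_a)<1/3$. It follows that
\[
2-2\sum_a\sqrt{x_ap(x_a)}\ge\sum_a\bigl(\sqrt{x_a}-\sqrt{p(x_a)}\bigr)^2>0.
\]
By compactness, there are $\xi,\beta\in(0,1)$ such that $\sum_a\sqrt{x_a(p(x_a)+2\xi)}\le\beta$ for all such $x$.

Let $D(\sigma)$ count the individuals who keep their plenary verdict under the partition $\sigma$. There are at most $\prod_ax_a^{-x_an}$ partitions with committee sizes $x_an$, and the rows of $A$ are independent. By~\eqref{eq:flip} and the weighted inequality of arithmetic and geometric means,
\[
\E\sum_\sigma\xi^{D(\sigma)}\le\sum_x\prod_{a:\,x_a>0}\Bigl(\frac{p(x_a)+2\xi}{x_a}\Bigr)^{x_an}\le(n+1)^2\beta^{2n}.
\]
So some $\sigma$ has $D(\sigma)<cn$ with probability at most $(n+1)^2\beta^{2n}\xi^{-cn}$, which tends to $0$ for small $c$.
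\end{proof}

With two committees, even a target chosen without looking at the profile is out of reach.

\begin{theorem}\label{thm:twono}
There is $c>0$ such that each fixed $V\subseteq N$ is the set of survivors of some partition into two committees with probability at most $e^{-cn}$. Consequently, whp at most $e^{-cn/2}2^n$ sets arise in this way.
\end{theorem}

\begin{proof}
Fix a partition. Negating row $i$ reverses both verdicts of $i$. Hence her verdict in her committee is uniform, and it is independent of whether it differs from her plenary verdict. The set of survivors is therefore $V$ with probability $2^{-n}$.

Given this event, $|V\triangle f(N)|$ is a sum of independent indicators. By~\eqref{eq:flip}, their means are at most $1/4+o(1)$ in the larger committee and at most $1/2+o(1)$ in the other. The sum thus has mean at most $(3/8+o(1))n$, and it reaches $7n/16$ with conditional probability $e^{-\Omega(n)}$. Summing over the $2^n$ partitions, the probability that $V$ arises and $|V\triangle f(N)|\ge7n/16$ is $e^{-\Omega(n)}$.

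Unconditionally, $|V\triangle f(N)|$ is binomial with mean $n/2$, so it is below $7n/16$ with probability $e^{-\Omega(n)}$. This proves the first claim, and Markov's inequality gives the second.
\end{proof}

\section{Approximate control and its correction}\label{sec:almost}

In this section $q\in\{2,4\}$ and $d=q-1$. In Sections~\ref{sec:fields}--\ref{sec:base} we assume that $q$ divides $n$. We pair committee $1$ with $2$ and, if $q=4$, committee $3$ with $4$. The partner of $a$ is denoted by $a'$.

We first look for a partition in which nearly everybody gets the desired verdict, and in which nearly all members of a small reserve would also get it in the partner committee. Such members can then be exchanged to correct the remaining verdicts.

\subsection{Scores and overlaps}\label{sec:fields}

Let $e_1,\dots,e_q\in\mathbb R^d$ be unit vectors with $e_a\cdot e_b=-1/d$ for $a\ne b$. They satisfy $\sum_ae_a=0$ and $\sum_ae_ae_a^\top=(q/d)\,\mathrm{Id}$. We view a balanced partition as a map $\sigma:N\to\{1,\dots,q\}$ and put
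\[
z_i=\frac{\score_i(N)}{\sqrt{dn}},\qquad X_i(\sigma)=\sqrt{\frac dn}\,\sum_jA_{ij}e_{\sigma(j)}.
\]
The vector $X_i(\sigma)$ has identity covariance, and
\begin{equation}\label{eq:score}
\score_i(U_a)=\frac{\sqrt{dn}}q\bigl(z_i+X_i(\sigma)\cdot e_a\bigr).
\end{equation}
Only the second term depends on the partition.

The \emph{overlap} $u=(u_{ab})$ of balanced partitions $\sigma,\sigma'$ is defined by
\[
|\{i:\sigma(i)=a,\ \sigma'(i)=b\}|=(1+u_{ab})\,n/q^2 .
\]
Its entries are at least $-1$, and its rows and columns sum to $0$. We write $|u|^2=\sum_{a,b}u_{ab}^2$. The cross-covariance of $X_i(\sigma)$ and $X_i(\sigma')$ is $C(u)=(d/q^2)\sum_{a,b}u_{ab}e_ae_b^\top$. It satisfies
\begin{equation}\label{eq:cov}
e_a^\top C(u)\,e_b=u_{ab}/d,\qquad \|C(u)\|=O(|u|).
\end{equation}

For standard Gaussians $G,G'$ with correlation $\rho$, let
\[
r_h(\rho)=\Pr(G\ge h,\ G'\ge h)/\Psi(h)^2 .
\]
We give power series the norm $\|\sum_kc_k\rho^k\|=\sum_k|c_k|$. By (F4), $r_h$ has nonnegative coefficients, constant term $1$, and norm $1/\Psi(h)$. The series that (F4) attaches to a function depends continuously on that function in $L^2$. In particular, $r_h$ is continuous in $h$. Define
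\[
r=\E\,r_\zeta,\qquad\text{where }\zeta=|G|/\sqrt3\ \text{ if }q=4,\quad\text{and }\zeta=-|G|\ \text{ if }q=2.
\]
The norm of $r$ is $\E[1/\Psi(\zeta)]<\infty$, and $r$ is continuous and positive on $[-1/d,1]$. The next inequality is what makes four committees enough.

\begin{lemma}\label{lem:ineq}
There is $c>0$ such that all $u_1,\dots,u_q\ge-1$ with sum $0$ satisfy
\[
\sum_b(1+u_b)\log\frac{1+u_b}{r(u_b/d)}\ge c\sum_bu_b^2,
\]
where $0\log0=0$.
\end{lemma}

We prove Lemma~\ref{lem:ineq} in the Appendix.

\subsection{Meeting most demands}

If the size of $R\subseteq N$ is divisible by $2000q$, we cut $R$, in increasing order, into \emph{blocks} of $2000$ individuals. A \emph{share} of $R$ is a union of exactly a $1/q$ fraction of the blocks. A partition is \emph{admissible} if it is balanced and each $R\cap U_a$ is a share. The purpose of the blocks is to keep the number of shares small in Lemma~\ref{lem:exchange}.

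A \emph{demand system} consists of such a set $R$, signs $y\in\{\pm1\}^n$, a set $B\subseteq N$ of \emph{waived} individuals, and a threshold $h_i$ for each $i\notin R\cup B$. An individual $i$ with $\sigma(i)=a$ is \emph{satisfied} if $i\notin B$ and
\[
\begin{cases}
y_iX_i(\sigma)\cdot e_a\ge h_i & \text{if } i\notin R,\\
|y_iX_i(\sigma)-3(e_a+e_{a'})|\le1 & \text{if } i\in R.
\end{cases}
\]
The \emph{penalty} $P(\sigma)$ is the sum of $1+|X_i(\sigma)|^2$ over all $i$ who are not satisfied. Put $r^{(i)}=r_{h_i}$ for $i\notin R\cup B$ and $r^{(i)}=1$ for $i\in B$. The system is \emph{$\eta$-regular} if $|R|\le\eta n$ and $\|\avg_{i\notin R}r^{(i)}-r\|\le\eta$.

\begin{lemma}\label{lem:demands}
There is $\eta>0$ such that the following holds for every finite $\mathcal H\subset\mathbb R$ and every $\eps>0$. Whp, every $\eta$-regular demand system with thresholds in $\mathcal H$ has an admissible partition $\sigma$ with $P(\sigma)\le\eps n+5|B|$.
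\end{lemma}

\begin{proof}
There are $e^{O(n)}$ systems. It therefore suffices to show that, for every constant $K$, each fixed system fails with probability at most $e^{-Kn}$. All estimates below are uniform in the system. Put $\theta=\eps/100$.

\medskip\noindent\emph{Step 1: weights.}
For $h\in\mathcal H$, approximate $\one_{[h,\infty)}/\Psi(h)$ in $L^2$ by a function $\omega_h$. Likewise, approximate the indicator of the unit ball around $3(e_1+e_2)$, normalized to have mean $1$, by a function $\omega_*$ on $\mathbb R^d$. We take each approximation to have mean $1$ and to be a positive constant plus a nonnegative smooth function of compact support. Define
\[
w_i(x,a)=\begin{cases}
1 & \text{if } i\in B,\\
\omega_{h_i}(y_ix\cdot e_a) & \text{if } i\notin R\cup B,\\
\omega_*(y_ix) & \text{if } i\in R\setminus B\text{ and } a\le q/2,\\
\omega_*(-y_ix) & \text{if } i\in R\setminus B\text{ and } a>q/2.
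\end{cases}
\]
For the last line, note that $e_3+e_4=-(e_1+e_2)$ if $q=4$, and $e_1+e_2=0$ if $q=2$. Let $P_i(x,a)$ be the contribution of $i$ to the penalty when $X_i=x$ and $\sigma(i)=a$. Sufficiently good approximations have three properties.
\begin{enumerate}
\item[(a)] The series of $\omega_h$ in (F4) is within $\eta$ of $r_h$.
\item[(b)] The norm $\|\omega_*\|_2$ is at most an absolute constant.
\item[(c)] For standard Gaussian $G\in\mathbb R^d$ and $i\notin B$, we have $\E\,w_i(G,a)e^{P_i(G,a)/20}\le e^\theta$.
\end{enumerate}
Property (c) follows from the Cauchy--Schwarz inequality, because $w_i$ has arbitrarily small $L^2$ norm on the set where $P_i\ne0$. For $i\in B$, the expectation in (c) equals $e^{1/20}(9/10)^{-d/2}<e^{1/4}$.

Let $\Lambda\ge1$ bound the gradients of all the functions $\log w_i(\cdot,a)$. Put
\[
W(\sigma)=\prod_iw_i(X_i(\sigma),\sigma(i)),\qquad Z=\avg_{\sigma\text{ admissible}}W(\sigma).
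\]

\medskip\noindent\emph{Step 2: the second moment.}
The weights are bounded above and away from zero, and their derivatives are bounded. By Lindeberg's replacement argument, substituting Gaussians for the entries of row $i$ multiplies the expectation of one weight, or of a product of two, by $1+O(n^{-1/2})$. Hence $\E Z=e^{O(\sqrt n)}$, and a pair with overlap $u$ satisfies
\[
\E\,W(\sigma)W(\sigma')=e^{O(\sqrt n)}\prod_ig_i(\sigma(i),\sigma'(i)).
\]
Here $g_i(a,b)=\E\,w_i(G,a)w_i(G',b)$, where $G,G'$ have cross-covariance $C(u)$.

Fix $u$ and put $t_{ab}=(1+u_{ab})/r(u_{ab}/d)$. Then
\begin{equation}\label{eq:t}
t_{ab}=1+(1-r'(0)/d)\,u_{ab}+O(|u|^2).
\end{equation}
Applying Lemma~\ref{lem:ineq} to each row of $u$ gives $\prod_it_{\sigma(i)\sigma'(i)}\ge e^{c_1n|u|^2}$ for every pair with overlap $u$, where $c_1>0$ is absolute.

Now give every block and every individual outside $R$ an independent uniform pair of labels $(a,b)$. Both resulting partitions are admissible with probability $n^{-O(1)}$, and they are then uniformly distributed. We insert the factors $t_{ab}$ and afterwards drop the restrictions on the labels. This shows that the pairs with overlap $u$ contribute to $\E Z^2$ at most
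\begin{equation}\label{eq:second}
e^{O(\sqrt n)-c_1n|u|^2}\ \prod_{i\notin R}\Bigl(\avg_{a,b}t_{ab}\,g_i(a,b)\Bigr)\ \prod_{\text{blocks }T}\Bigl(\avg_{a,b}\prod_{i\in T}t_{ab}\,g_i(a,b)\Bigr).
\end{equation}

Consider the first product. By~\eqref{eq:cov}, regularity, and (a), we have $\avg_{i\notin R}g_i(a,b)=(r+\Delta)(u_{ab}/d)$ for a series $\Delta$ with $\Delta(0)=0$ and $\|\Delta\|\le2\eta$. The arithmetic mean of the factors is therefore
\[
\avg_{a,b}(1+u_{ab})+\avg_{a,b}t_{ab}\,\Delta(u_{ab}/d)=1+O(\eta|u|^2),
\]
by~\eqref{eq:t} and $\sum_{a,b}u_{ab}=0$. So the first product is at most $e^{O(\eta n|u|^2)}$.

For $i\in R$, put $\mu_{ia}=\E[Gw_i(G,a)]$. By construction, $\sum_a\mu_{ia}=0$. By (F4) and (b),
\[
g_i(a,b)=1+\mu_{ia}^\top C(u)\mu_{ib}+O(|u|^2).
\]
In the factor of a block, all terms linear in $u$ thus vanish on averaging over $a,b$. Each such factor is $1+O(|u|^2)$, and the second product is also at most $e^{O(\eta n|u|^2)}$.

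The implied constants in these two bounds are absolute. We fix $\eta$ so small that~\eqref{eq:second} is at most $e^{O(\sqrt n)-c_1n|u|^2/2}$. There are only polynomially many overlaps, so $\E Z^2\le e^{O(\sqrt n)}$.

\medskip\noindent\emph{Step 3: many orthogonal partitions.}
Call two partitions \emph{orthogonal} if $|u|\le n^{-1/5}$. Let $Z'$ be the contribution of the other pairs to $Z^2$. Step 2 gives $\E Z'\le e^{-\Omega(n^{3/5})}$. By the Paley--Zygmund and Markov inequalities, with probability at least $e^{-O(\sqrt n)}$ we have both $Z\ge e^{-O(\sqrt n)}$ and $Z'\le e^{-\Omega(n^{3/5})}$.

Fix an integer $k\ge2$. Let $Z_k$ be the contribution to $Z^k$ of the pairwise orthogonal tuples $(\sigma_1,\dots,\sigma_k)$. On the event just described,
\begin{equation}\label{eq:zk}
Z_k\ge Z^k-k^2Z'Z^{k-2}\ge e^{-O_k(\sqrt n)}.
\end{equation}
In particular such tuples exist, and $F=\log Z_k$ is a smooth function of the real matrix $A$.

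For an orthogonal tuple, consider the linear map from row $i$ of $A$ to
\[
Y_i=(X_i(\sigma_1),\dots,X_i(\sigma_k))\in\mathbb R^{dk}.
\]
By~\eqref{eq:cov}, its Gram matrix is $\mathrm{Id}+o(1)$, so its norm is at most $\sqrt2$. The gradient of $\sum_l\log W(\sigma_l)$ with respect to row $i$ therefore has squared norm at most $2k\Lambda^2$. The same holds for $F$, whose gradient is a convex combination of these gradients. Moreover, $\partial^2F/\partial A_{ij}^2=O_k(1/n)$ everywhere. Flipping $A_{ij}$ thus changes $F$ by at most $2|\partial F/\partial A_{ij}|+O_k(1/n)$, and (F2) applies with $v=17k\Lambda^2n$.

Since~\eqref{eq:zk} holds with probability at least $e^{-O(\sqrt n)}$, the upper tail in (F2) forces $\E F\ge-O_k(n^{3/4})$. The lower tail then gives
\begin{equation}\label{eq:lower}
\Pr(Z_k<e^{-\theta kn})\le e^{-\theta^2kn/(68\Lambda^2)}.
\end{equation}

\medskip\noindent\emph{Step 4: the penalty.}
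Define $Z_k^*$ like $Z_k$, with $W(\sigma)e^{P(\sigma)/20}$ in place of $W(\sigma)$. For a fixed orthogonal tuple, the expected summand is a product over the rows. Row $i$ contributes the expectation of an almost everywhere continuous function of $Y_i$. This function belongs to a fixed finite family and is $O_k(e^{|Y_i|^2/20})$.

Along any sequence of orthogonal tuples, $Y_i$ converges in distribution to a standard Gaussian $G\in\mathbb R^{dk}$. Also $\E e^{x\cdot Y_i}\le e^{|x|^2}$ for all $x$. Taking $G$ independent of $Y_i$, we get
\[
\E e^{|Y_i|^2/10}=\E e^{G\cdot Y_i/\sqrt5}\le\E e^{|G|^2/5}<\infty .
\]
The functions are therefore uniformly integrable, and their expectations converge to the Gaussian ones, which factor over the $k$ partitions. By (c) and the bound for waived individuals, $\E Z_k^*\le e^{k(2\theta n+|B|/4)}$. Hence $Z_k^*\le e^{k(3\theta n+|B|/4)}$ except with probability $e^{-\theta kn}$.

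Suppose that this bound holds and that $Z_k\ge e^{-\theta kn}$. If every admissible partition had penalty above $\eps n+5|B|$, then
\[
Z_k^*\ge Z_k\,e^{k(5\theta n+|B|/4)}\ge e^{k(4\theta n+|B|/4)},
\]
a contradiction. Neither $\theta$ nor $\Lambda$ depends on $k$. By~\eqref{eq:lower}, a large $k$ makes the failure probability at most $e^{-Kn}$.
\end{proof}

\subsection{From demands to verdicts}\label{sec:base}

Lemma~\ref{lem:demands} holds for all systems at once, so the thresholds may depend on the plenary scores. A \emph{reserve of density $\delta$} is a set $R$ of $m=2000q\lfloor\delta n/(2000q)\rfloor$ individuals that is a function of $(z_1,\dots,z_n)$. A fixed set is a special case.

\begin{lemma}\label{lem:base}
There is $\gamma\in(0,1/10]$ such that, for every sufficiently small $\delta>0$, there is a reserve $R$ of density $\delta$ with the following property. For every $\eps>0$ there is $\alpha>0$ such that whp the following holds.

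Let $y\in\{\pm1\}^n$ and $S\subseteq N$ with $|S|\le\alpha n$. If $q=2$, assume that $y_iz_i\ge0$ for all $i\notin S$. Then there are an admissible partition and a set $I\supseteq S$ such that
\begin{enumerate}
\item[(i)] $\sum_{i\in I}\bigl(n+\max_a\score_i(U_a)^2\bigr)\le\eps n^2$;
\item[(ii)] every $i\in U_a\setminus I$ has $y_i\score_i(U_a)\ge2\gamma\sqrt n$;
\item[(iii)] every $i\in(R\cap U_a)\setminus I$ also has $y_i\score_i(U_{a'})\ge2\gamma\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta_i=|z_i|$ if $q=4$ and $\zeta_i=-|z_i|$ if $q=2$. The $\zeta_i$ are independent and converge in distribution to $\zeta$. In both cases, $y_iz_i\ge-\zeta_i$ for $i\notin S$. Since $\E z_i^4\le3$ and $\E z_i^8=O(1)$, whp $\sum_iz_i^4\le4n$.

For $0<g\le1/2$, let $h(x)=g\lceil x/g\rceil+g$. By dominated convergence, we can fix $g$ so that $\|\E r_{h(\zeta)}-r\|\le\eta/5$. A dominating function is $1/\Psi(\zeta+1)$. Set $\gamma=g/5$.

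Call $i$ \emph{eligible} if $\zeta_i\le1/2$ when $q=4$, and if $\zeta_i\le-3/2$ when $q=2$. For small $\delta$, whp at least $m$ individuals are eligible. Let $R$ consist of the first $m$ of them, or of $1,\dots,m$ if there are too few. For a large constant $H$, waive the set $B=S\cup\{i:|z_i|>H\}$, and give each $i\notin R\cup B$ the threshold $h(\zeta_i)$. These thresholds lie in a fixed finite set.

We check that whp this system is $\eta$-regular for all $y$ and $S$. Start with the average, over all $i\in N$, of the series equal to $r_{h(\zeta_i)}$ if $|z_i|\le H$ and to $1$ otherwise. For all large $H$, the law of large numbers shows that whp it is within $3\eta/5$ of $r$. Waiving $S$ changes it by $O_H(\alpha)$. Omitting $R$ changes it by $O(\delta)$, since the series of eligible individuals have norm at most $1/\Psi(3/2)$. Both changes are at most $\eta/5$ when $\delta$ is small and $\alpha$ is small in terms of $H$.

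Apply Lemma~\ref{lem:demands} with a small $\eps_1$, and let $I$ be the set of individuals who are not satisfied. Then
\[
|I|\le P(\sigma)\le(\eps_1+5\alpha+20H^{-4})\,n .
\]
By~\eqref{eq:score}, $\score_i(U_a)^2\le n(z_i^2+|X_i|^2)$, and the Cauchy--Schwarz inequality gives $\sum_{i\in I}z_i^2\le2\sqrt{n|I|}$. So (i) holds if $H$ is large and $\eps_1,\alpha$ are small.

Let $i\in U_a\setminus I$. If $i\notin R$, then $y_i(z_i+X_i\cdot e_a)\ge h(\zeta_i)-\zeta_i\ge g$. If $i\in R$ and $b\in\{a,a'\}$, then
\[
y_iX_i\cdot e_b\ge3(1-1/d)-1,
\]
which is $1$ for $q=4$ and $-1$ for $q=2$. Eligibility gives $y_i(z_i+X_i\cdot e_b)\ge1/2\ge g$. Since $\sqrt d/q\ge2/5$, statements (ii) and (iii) follow from~\eqref{eq:score}.
\end{proof}

\subsection{Exchanging members of the reserve}

We next show that an exchange within the reserve can produce, up to a small error in each coordinate, any change of scores that has small Euclidean norm.

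\begin{lemma}\label{lem:exchange}
For every $\gamma>0$ and every sufficiently small $\delta>0$, there is $\eps>0$ such that each reserve $R$ of density $\delta$ whp has the following property. Let $J,J'$ be disjoint shares of $R$, let $I\subseteq N$ have size at most $\eps n$, and let $v\in\mathbb R^n$ satisfy $|v|^2\le\eps n^2$. Then there are sets $Y\subseteq J\setminus I$ and $Y'\subseteq J'\setminus I$ of equal size with
\[
\|A\one_{Y'}-A\one_Y-v\|_\infty\le\gamma\sqrt n .
\]
\end{lemma}

\begin{proof}
We first claim that, for some $\kappa=\kappa(\delta)>0$, whp
\begin{equation}\label{eq:spread}
\sum_{j\in J\setminus I}(A^\top w)_j^+\ge\delta n/200
\end{equation}
for every share $J$, every $I$ with $|I|\le\kappa n$, and every unit vector $w$ with $\|w\|_1\le\kappa\sqrt n$.

Given its row sums, the law of $A$ is invariant under permutations of the columns. Hence the $m=|R|$ columns indexed by $R$ form a matrix of independent uniform signs. For a fixed unit vector $w$, the corresponding variables $(A^\top w)_j$ are independent and symmetric, with variance $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, each is at least $1/2$ with probability at least $3/32$. Hoeffding's inequality gives
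\[
\sum_{j\in J}(A^\top w)_j^+\ge|J|/40\ge m/160
\]
except with probability $e^{-|J|/300}\le e^{-m/1200}$.

There are at most $2^{m/2000}$ shares. The unit vectors with at most $\lceil\kappa n\rceil$ nonzero entries have a $\sqrt\kappa$-net of size $e^{O(n\kappa\log(1/\kappa))}$. For small $\kappa$, the last bound therefore holds whp for all shares and all vectors in the net.

Now let $w$ be as in the claim. Outside its $\lceil\kappa n\rceil$ largest entries in absolute value, all entries are at most $n^{-1/2}$ in absolute value, and their squares sum to at most $\kappa$. So $w$ is within $3\sqrt\kappa$ of the net. By (F1), passing from the net to $w$ costs at most $9\sqrt\kappa\,n$, and removing $I$ costs at most $3\sqrt\kappa\,n$. This proves~\eqref{eq:spread} for small $\kappa$.

Put $\tau=\gamma\sqrt n/4$, and choose $\eps\le\kappa$ with $\sqrt\eps\le\min\{\gamma\kappa/4,\ \delta/200\}$. Let $\bar A_j$ be column $j$ of $A$ with an extra entry $1$ in position $0$, and extend $v$ by $v_0=0$. Let $s_j=-1$ on $J\setminus I$, $s_j=1$ on $J'\setminus I$, and $s_j=0$ on the rest of $R$. We show that $v$ lies in the compact convex set
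\[
\Bigl\{\sum_{j\in R}x_js_j\bar A_j:x\in[0,1]^R\Bigr\}+[-\tau,\tau]^{n+1}.
\]
By the separation theorem, it suffices to check, for each real $w_0$ and each unit vector $w\in\mathbb R^n$, that
\[
\sqrt\eps\,n\le\sum_{j\in R}\bigl(s_j(w_0+(A^\top w)_j)\bigr)^++\tau\|w\|_1 .
\]
If $\|w\|_1>\kappa\sqrt n$, the last term is large enough. Otherwise, apply~\eqref{eq:spread} to $J'$ and $w$ when $w_0\ge0$, and to $J$ and $-w$ when $w_0<0$.

Round the resulting $x$ by (F3). For small $\delta$, this adds an error of $O(\sqrt{\delta n\log(1/\delta)})\le\tau$. We obtain sets $Y,Y'$ with error at most $2\tau$ in every coordinate. Coordinate $0$ shows that their sizes differ by at most $2\tau$. Removing the surplus from the larger set leaves an error of at most $4\tau=\gamma\sqrt n$.
\end{proof}

\section{Four committees}\label{sec:four}

We can now prove our main result. By Theorem~\ref{thm:three}, the number four in it cannot be lowered.

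\begin{theorem}\label{thm:four}
There is $\gamma_0>0$ such that whp every $V\subseteq N$ is the set of survivors of a nearly balanced partition into four committees with margin $\gamma_0\sqrt n$.
\end{theorem}

\begin{proof}
Suppose first that $4$ divides $n$. Take $\gamma$ from Lemma~\ref{lem:base}, a density $\delta$ small enough for Lemmas~\ref{lem:base} and~\ref{lem:exchange}, and $\eps$ from Lemma~\ref{lem:exchange}. We use Lemma~\ref{lem:base} with $\eps/8$ in place of $\eps$, and assume that the conclusions of both lemmas hold.

Given $V$, let $y_i=1$ for $i\in V$ and $y_i=-1$ otherwise. Lemma~\ref{lem:base} with $S=\emptyset$ provides a partition and a set $I$. To correct committees $1$ and $2$, define
\[
v_i=\begin{cases}
2\gamma\sqrt n\,y_i-\score_i(U_1) & \text{if } i\in I\cap U_1,\\
\score_i(U_2)-2\gamma\sqrt n\,y_i & \text{if } i\in I\cap U_2,\\
0 & \text{otherwise.}
\end{cases}
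\]
By (i), $|I|\le\eps n$ and $|v|^2\le\eps n^2/4$. Apply Lemma~\ref{lem:exchange} with $J=R\cap U_1$ and $J'=R\cap U_2$. Move $Y$ to committee $2$ and $Y'$ to committee $1$. For every $i$, her score in committee $1$ changes by $v_i$ and her score in committee $2$ by $-v_i$, each up to an error of $\gamma\sqrt n$.

Consider $i\in U_1\cup U_2$. If $i\in I$, she has not moved, and her score is now within $\gamma\sqrt n$ of $2\gamma\sqrt n\,y_i$. If $i\notin I$, then $v_i=0$, and we use (ii) if she has stayed and (iii) if she has moved. In all cases, $y_i$ times her score in her present committee is at least $\gamma\sqrt n$.

Committees $3$ and $4$ are untouched, and we correct them in the same way. The resulting partition is balanced, and its set of survivors is $V$.

For general $n$, add at most three individuals with random opinions, apply the result, and remove them again. Each score changes by at most $3$, so $\gamma_0=\gamma/2$ works.
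\end{proof}

It follows that whp the final outcomes available with four committees are exactly the sets $f(V)$ with $V\subseteq N$. More committees, more rounds of partitioning, and unlimited deletion of individuals therefore add nothing, as long as the last step is a vote among those who remain.

Because of the margin, Theorem~\ref{thm:four} also holds when the same quotas are used in all committees, as in~\cite{YD}. It suffices that $s$ and $t$ lie within $\gamma_0\sqrt n/3$ of $n/8$.

The next theorem shows that all sets up to a linear size occur as final outcomes.

\begin{theorem}\label{thm:exact}
There is $\alpha>0$ such that whp every $S\subseteq N$ with $|S|\le\alpha n$ is the final outcome of a nearly balanced partition into four committees.
\end{theorem}

\begin{proof}
Let $y_i=1$ on $S$ and $y_i=-1$ elsewhere. We construct $V\supseteq S$ with $y_i\score_i(V)\ge\gamma\sqrt n$ for all $i\in V$. Then $f(V)=S$, and Theorem~\ref{thm:four} supplies the partition. As before, the margin lets us assume that $4$ divides $n$.

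Keep the constants of the previous proof. Take $\alpha$ from Lemma~\ref{lem:base}, decreased if necessary so that $\alpha\le\eps/36$. Apply that lemma to $y$ and $S$, and put
\[
v=v'-A\one_{S\setminus U_1},\qquad\text{where }
v_i'=\begin{cases}2\gamma\sqrt n\,y_i-\score_i(U_1)&\text{if } i\in I,\\0&\text{otherwise.}\end{cases}
\]
By (i) and (F1), $|v|\le\sqrt\eps\,n/2+3\sqrt\alpha\,n\le\sqrt\eps\,n$. Lemma~\ref{lem:exchange} gives $Y\subseteq(R\cap U_1)\setminus I$ and $Y'\subseteq(R\cap U_2)\setminus I$. Both sets avoid $S$. Let
\[
V=\bigl((U_1\cup S)\setminus Y\bigr)\cup Y'.
\]
For every $i$, the score $\score_i(V)$ is within $\gamma\sqrt n$ of $\score_i(U_1)+v_i'$. This gives the required inequality for $i\in I$. Every other member of $V$ lies in $U_1$ or in $R\cap U_2$, and the inequality follows from (ii) or (iii).
\end{proof}

Some restriction on $|S|$ is necessary. A fixed set $S$ is contained in $f(V)$ for some $V$ with probability at most $2^{n-|S|}2^{-|S|}$, which is exponentially small if $|S|\ge0.51n$.

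\section{Two committees}\label{sec:two}

We now return to two committees. Although they miss almost all sets of survivors, they reach every set close to the plenary outcome.

\begin{theorem}\label{thm:ball}
There is $\alpha_0>0$ such that whp every $V\subseteq N$ with $|V\triangle f(N)|\le\alpha_0n$ is the set of survivors of a nearly balanced partition into two committees.
\end{theorem}

\begin{proof}
Let $n$ be even, and choose the constants as in the proof of Theorem~\ref{thm:four}, now for $q=2$. Let $y_i=1$ on $V$ and $y_i=-1$ elsewhere. Then $y_iz_i\ge0$ outside $S=V\triangle f(N)$. So Lemma~\ref{lem:base} applies whenever $|S|\le\alpha n$. The correction of committees $1$ and $2$ in the proof of Theorem~\ref{thm:four} gives the set of survivors $V$, with margin $\gamma\sqrt n$.

For odd $n$, add one individual with random opinions and remove her at the end. Her presence can change the plenary verdict only of those $i$ with $|\score_i(N)|\le1$, and whp there are $o(n)$ of them. Hence $\alpha_0=\alpha/2$ works.
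\end{proof}

This freedom is enough to decide the second stage for a linear number of individuals.

\begin{theorem}\label{thm:gcpi}
There is $\alpha>0$ such that whp, for every $S\subseteq N$ with $|S|\le\alpha n$, there is a nearly balanced partition $(U,N\setminus U)$ with
\[
S\subseteq f\bigl(f(U)\cup f(N\setminus U)\bigr).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exchange} with $q=2$, $\gamma=1$, and a fixed reserve $R$ of small density $\delta\le\alpha_0/2$. Split $R$ into two fixed shares $J,J'$. For $S\subseteq N$, put
\[
V_S=\bigl((f(N)\setminus R)\cup J\bigr)\setminus S .
\]
For fixed $S$, the set $V_S$ depends only on the rows of $A$ outside $S$. Given these rows, the scores $\score_i(V_S)$ with $i\in S$ are independent sums of at most $n$ uniform signs. Each satisfies $\E e^{\score_i(V_S)^2/(4n)}\le\sqrt2$. Hence
\[
\Pr\Bigl(\sum_{i\in S}\score_i(V_S)^2>\eps n^2/16\Bigr)\le2^{|S|/2}e^{-\eps n/64}.
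\]
For small $\alpha\le\alpha_0/2$, a union bound shows that whp this happens for no $S$ of size at most $\alpha n$.

Given such an $S$, put $v_i=2\sqrt n-\score_i(V_S\cup S)$ for $i\in S$ and $v_i=0$ otherwise. By (F1), $|v|\le(5\sqrt\alpha+\sqrt\eps/4)\,n\le\sqrt\eps\,n$ for small $\alpha$. Lemma~\ref{lem:exchange} with $I=S$ gives $Y\subseteq J\setminus S$ and $Y'\subseteq J'\setminus S$. In
\[
V=\bigl((V_S\cup S)\setminus Y\bigr)\cup Y'
\]
every member of $S$ has score at least $\sqrt n$, so $S\subseteq f(V)$. Finally, $V\triangle f(N)\subseteq R\cup S$, and Theorem~\ref{thm:ball} supplies the partition.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the majority consent rule, in almost every profile, exactly four committees are needed to produce every set of survivors. Four committees then achieve everything that deleting individuals can achieve. In the same model, two committees already suffice to make any set of at most $\alpha n$ individuals socially qualified.

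The question marks in Table~\ref{tab} remain open. In particular, we do not know whether three committees whp produce a set of survivors fixed in advance. We have also not estimated the best values of $\alpha$. Finally, Theorem~\ref{thm:gcpi} shows that GCPI with a small target almost always has a solution, but our proof does not say how to find one. It would be interesting to know whether this search problem is hard on average.

\section*{Appendix}

Here we prove Lemma~\ref{lem:ineq}. Put $\mathcal E(u)=(1+u)\log(1+u)-u$.

\subsection*{The case $q=2$}

We have $(u_1,u_2)=(\rho,-\rho)$ with $|\rho|\le1$. The variable $\Psi(-|G|)$ is uniform on $(1/2,1)$, so $r(1)=2\log2$. Since $r$ has nonnegative coefficients,
\[
\sum_\pm(1\pm\rho)\log r(\pm\rho)\le\sum_\pm(1\pm\rho)\bigl(r(\pm\rho)-1\bigr)\le2(r(1)-1)\rho^2\le0.78\rho^2 .
\]
On the other hand, $\mathcal E(\rho)+\mathcal E(-\rho)\ge\rho^2$. This proves the lemma for $q=2$.

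\subsection*{The case $q=4$}

\noindent\emph{Step 1: the Gaussian tail.}
Let $\lambda=\psi/\Psi$ and $\lambda_0=\sqrt{2/\pi}$. Put
\[
\bar\lambda(x)=\lambda_0+\lambda_0^2x+\lambda_0(\lambda_0^2-\tfrac12)x^2 .
\]
The function $\Psi-\psi/\bar\lambda$ vanishes at $0$ and at $\infty$. Its derivative is $-\psi\Pi/\bar\lambda^2$, where
\[
\Pi=\bar\lambda^2-x\bar\lambda-\bar\lambda'=x^2(a_2+a_3x+a_4x^2),\qquad a_2<0<a_3,a_4 .
\]
(Numerically, $a_2\approx-0.057$, $a_3\approx0.030$, and $a_4\approx0.012$.) So the function first increases and then decreases on $[0,\infty)$, and it is nonnegative there. For $x\ge0$ we obtain
\[
\lambda(x)^2\le\bar\lambda(x)^2\le0.637+1.0159x+0.58x^2+0.139x^3+0.012x^4 .
\]
The moments of $\zeta=|G|/\sqrt3$ of orders $1,2,3,4$ are $m_1,\ 1/3,\ 2m_1/3,\ 1/3$, where $m_1=\sqrt{2/(3\pi)}$. At $x=\zeta$, the five terms on the right thus have expectations at most
\[
(\kappa_0,\dots,\kappa_4)=(0.637,\ 0.468,\ 0.194,\ 0.043,\ 0.004).
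\]
In particular, $L=\E\lambda(\zeta)^2\le1.35$.

\medskip\noindent\emph{Step 2: an explicit bound on $r$.}
By (F5),
\[
r(\rho)=1+\int_0^\rho\frac{K(t)}{\sqrt{1-t^2}}\,dt,\qquad K(t)=\E\bigl[\lambda(\zeta)^2e^{\zeta^2t/(1+t)}\bigr].
\]
Let $0\le t\le1$ and $\nu=\sqrt{3(1+t)/(3+t)}$. Rescaling the Gaussian gives $\E[\zeta^je^{\zeta^2t/(1+t)}]=\nu^{j+1}\E\zeta^j$. Since $\nu^4\le1+4t/3$, we have $\nu^j\le1+jt/3$ for $1\le j\le4$, and $\nu^5\le1+2t$. Hence
\[
K(t)-L\le\sum_{j=0}^4\kappa_j(\nu^{j+1}-1)\le0.79\,t .
\]
Letting $t\downarrow0$ gives $\E[\lambda(\zeta)^2\zeta^2]\le0.79$. Using $e^x\ge1+x$, we deduce that $K(t)\ge L-1.2|t|$ on $[-1/3,0]$. Altogether, $r(\rho)\le1+L\rho+D(\rho)$, where
\[
D(\rho)=\begin{cases}
0.6\rho^2 & \text{if } -1/3\le\rho\le0,\\
1.35(\arcsin\rho-\rho)+0.79\bigl(1-\sqrt{1-\rho^2}\bigr) & \text{if } 0\le\rho\le1.
\end{cases}
\]

From now on write $u=3\rho$, and put $Q(u)=(1+u)\log r(\rho)-L\rho$. For $0\le\ell\le1.35$, the derivative of $(1+u)\log(1+\ell\rho+D)-\ell\rho$ with respect to $\ell$ is
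\[
\frac{\rho\,((3-\ell)\rho-D)}{1+\ell\rho+D}\ge0 .
\]
For $\rho\ge0$ this uses $D(\rho)\le D(1)\rho\le1.65\rho$. We may therefore replace $L$ by $1.35$. With $\hat r(\rho)=1+1.35\rho+D(\rho)$ and $M(\rho)=1.35\rho-\log\hat r(\rho)$, this yields
\begin{equation}\label{eq:Q}
Q(u)\le0.45u^2-(1+3\rho)M(\rho).
\end{equation}

\medskip\noindent\emph{Step 3: lower bounds on $M$.}
For $-1/3\le\rho\le0$, the inequality $e^x\ge1+x+x^2/2+x^3/6$ at $x=1.35\rho$ gives $M\ge0$. For $\rho\ge0$ we claim that
\begin{equation}\label{eq:M}
(1+3\rho)M(\rho)\ge\mu(\rho)\rho^2,\qquad
\mu(\rho)=\begin{cases}0.46&\text{on }[0,0.95],\\0.16&\text{on }(0.95,0.993],\\-0.06&\text{on }(0.993,1].\end{cases}
\end{equation}

First let $0<\rho\le0.75$. For $x\ge0$, Jensen's inequality gives
\[
x-\log(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx}\ge\frac{x^2}{2+4x/3}.
\]
The function $D(\rho)/\rho^2$ has nonnegative Taylor coefficients and so is convex. It equals $0.395$ at $0$ and is below $0.72$ at $0.75$. It is therefore at most $0.395(1+1.35\rho)$ on this interval. With $x=1.35\rho$, we have $M\ge x-\log(1+x)-D/(1+x)$, so
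\[
\frac{(1+3\rho)M(\rho)}{\rho^2}\ge(1+3\rho)\Bigl(\frac{0.91}{1+0.9\rho}-0.395\Bigr).
\]
The right side is concave and exceeds $0.48$ at $0$ and at $0.75$. This proves~\eqref{eq:M} on $[0,0.75]$.

On $[0.75,1)$ we have $\hat r'=(1.35+0.79\rho)/\sqrt{1-\rho^2}$ and $\hat r''\ge\rho\,\hat r'/(1-\rho^2)$. We also have $\hat r\ge1.35+0.79\rho$ and $\rho\ge\sqrt{1-\rho^2}$. Thus $\hat r\hat r''\ge(\hat r')^2$, and $M$ is concave on $[0.75,1]$. Since $\rho^2/(1+3\rho)$ is convex, it suffices to check~\eqref{eq:M} at the endpoints of $[0.75,0.95]$ and $[0.95,0.993]$. Direct evaluation gives the following bounds, whose last column is used in Step 4.
\begin{center}
\begin{tabular}{llll}\toprule
$\rho$ & $\hat r(\rho)$ & $(1+3\rho)M(\rho)/\rho^2$ & $(\mathcal E(3\rho)+3\mathcal E(-\rho))/\rho^2$\\ \midrule
$0.95$ & $\le3.2352$ & $\ge0.462$ & $\ge5.25$\\
$0.993$ & $\le3.6575$ & $\ge0.17$ & $\ge5.467$\\ \bottomrule
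\end{tabular}
\end{center}
Finally, $\hat r(1)\le3.9106$, so concavity gives $M\ge-0.0137$ on $[0.993,1]$. On this interval $(1+3\rho)/\rho^2\le4.04$, which completes the proof of~\eqref{eq:M}.

\medskip\noindent\emph{Step 4: the entropy.}
For $0\le\rho\le1$, let
\[
\Theta(\rho)=\frac{\mathcal E(3\rho)+3\mathcal E(-\rho)}{\rho^2}=\int_0^1(1-t)\Bigl(\frac9{1+3t\rho}+\frac3{1-t\rho}\Bigr)dt .
\]
This function is convex, and $\Theta'(2/3)=0$. Its minimum is thus $\Theta(2/3)=\frac92\log3>4.943$, a computation familiar from the mean-field Potts model, and it increases on $[2/3,1]$. Together with the table, this gives $\Theta(\rho)\ge5.403-\mu(\rho)$ on $[0,1]$.

Put $\Gamma(x)=\mathcal E(-x)-0.45x^2$ for $0\le x\le1$. This function is convex, and $\Gamma(0)=0$. Combining~\eqref{eq:Q}, Step 3, and the bound on $\Theta$, we get
\[
Q(u)-\mathcal E(u)\le\begin{cases}
-\Gamma(-u) & \text{if } -1\le u\le0,\\
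3\Gamma(u/3)-u^2/3000 & \text{if } 0\le u\le3.
\end{cases}
\]

Now let $u_1,\dots,u_4\ge-1$ have sum $0$, and let $w$ be the sum of the positive entries. There are at most three entries of each sign. Convexity and superadditivity of $\Gamma$ give
\[
\sum_{u_b<0}\Gamma(-u_b)\ge3\Gamma(w/3)\ge\sum_{u_b>0}3\Gamma(u_b/3).
\]
Moreover, $\sum_{u_b<0}u_b^2\le w^2\le3\sum_{u_b>0}u_b^2$. The linear terms in $Q$ and $\mathcal E$ sum to zero, so
\[
\sum_b(1+u_b)\log\frac{1+u_b}{r(u_b/3)}=\sum_b\bigl(\mathcal E(u_b)-Q(u_b)\bigr)\ge\frac1{3000}\sum_{u_b>0}u_b^2\ge\frac1{12000}\sum_bu_b^2 .
\]
This proves Lemma~\ref{lem:ineq}.\hfill$\square$

\end{document}
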